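\documentclass[prl,onecolumn,letterpaper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\xt}{\xi^{\mathrm{t}}}
\newcommand{\xh}{\xi^{\mathrm{h}}}

\begin{document}

\title{Spectra of partially oriented random regular graphs:\\ a short proof of the Neri--Metz law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the non-Hermitian Kesten--McKay law of Neri and Metz. Let $D$ be the adjacency matrix of a uniformly random oriented graph with fixed in- and out-degree $k\geq2$. For all fixed complex weights with $|A_+|\neq|A_-|$, the eigenvalue distribution of $A_+D+A_-D^T$ converges weakly in probability to their density on an ellipse. The case $A_-=0$ is the oriented Kesten--McKay law, recently proved by He and Huang. We replace the whole arithmetic part of that proof by a symmetry: switching two edges inverts a matrix of size at most two.
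\end{abstract}

\maketitle

\paragraph{Introduction}
Random matrices supported on sparse graphs model systems in which each unit interacts with only a few others. When the interactions have a direction, as in transport or neural networks, the matrix is non-Hermitian and its eigenvalues spread over the complex plane.

Two classical results frame the problem. Dense matrices with correlated transposed entries obey the \emph{elliptic law} \cite{Girko}, and undirected random regular graphs obey the \emph{Kesten--McKay law} \cite{KM}. Neri and Metz \cite{NM} found an explicit density that connects the two, by solving the cavity equations of Rogers and P\'erez Castillo \cite{RC} on a partially oriented regular tree. As they point out, their derivation is heuristic. It selects a solution by a stability criterion, and it exchanges the limit of large size with the removal of a regularizer. This exchange requires control of the smallest singular values \cite{BC}.

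Such control has been obtained for regular digraphs of growing degree \cite{growing} and for sparse matrices with independent entries \cite{SSS}. For regular digraphs of fixed degree, the fully directed case of the Neri--Metz formula, it was obtained recently by He and Huang \cite{HH}. Their proof has an analytic part, which uses expansion, the entropy method of Backhausz and Szegedy \cite{BS} and a column transposition to bound the second smallest singular value. It also has an arithmetic part, which bounds the smallest singular value by $\ee^{-cN}$ at Gaussian rational shifts. That part needs a reduction to finite fields, counting and mixing estimates there, and an integer determinant identity. A further argument shows that rational shifts suffice. We know of no proof for two nonzero weights of different moduli.

In this work we prove the Neri--Metz formula for all weights and every fixed $k\geq2$, with no arithmetic. A switching of two edges is governed by a small matrix $K$, and the reverse switching by $K^{-1}$. Hence $\|K\|$ and $\|K^{-1}\|$ have the same law. This turns anticoncentration directly into a polynomial bound on the smallest singular value, for all shifts outside a countable set. Rational shifts and the second singular value then play no role. The expansion estimate and the exclusion of atoms by entropy have close counterparts in \cite[Sec.~4]{HH}. We extend them to left and right solutions taken together, and from atoms to hypersurfaces. As in \cite{HH}, we count the remaining small singular values by polynomial interpolation, for which we follow \cite{CGTV}. All these steps are proved here.

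\paragraph{The ensemble and its resolvent}
Fix $k\geq2$ and weights $A_\pm=p_\pm\ee^{\ii\theta_\pm}$ with $p_\pm\geq0$. We abbreviate $a=A_+$ and $b=A_-$. An oriented graph has no loops and at most one directed edge between any two vertices. Choose one uniformly among those on $N$ vertices with all in- and out-degrees equal to $k$, and let $D_{ij}$ be the number of edges $i\to j$. The ensemble of \cite{NM} and its eigenvalue distribution are
\begin{equation}
A=aD+bD^T,\qquad \mu_N=\frac1N\sum_{j=1}^N\delta_{\lambda_j(A)} .
\end{equation}

We work in the configuration model \cite{Bol}. Each vertex carries $k$ outgoing and $k$ incoming half-edges, and the two kinds are matched by a uniform bijection. Two standard facts are needed. First, the expected number of cycles of each fixed length is bounded. (Cycles, trees and distances ignore orientation.) Second, the numbers of loops, parallel pairs and antiparallel pairs converge to independent Poisson variables, of means $k$, $(k-1)^2/2$ and $k^2/2$. So the graph is oriented with probability bounded away from zero, and it is then uniform. It therefore suffices to prove convergence in probability in this model.

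For $\lambda=x+\ii y$ put
\begin{equation}
M=\lambda-A,\qquad G=M^{-1},\qquad L=|\lambda|+k(|a|+|b|)\geq\|M\| .
\end{equation}
Let $\Lambda$ be the countable set consisting of $0$ and the eigenvalues of $A$ for all configurations of all sizes. It contains $k(a+b)$. Let $\nu_N$ be the empirical distribution of the singular values of $M$. Since short cycles are rare, the moments of $M^\dagger M$ converge, and $\nu_N\to\nu$ weakly in probability. Here $\nu$ is the spectral measure of $(M^\dagger M)^{1/2}$ at a vertex of the infinite tree with in- and out-degree $k$. Implicit constants below may depend on $k,a,b,\lambda$.

\paragraph{The limiting spectrum}
The constants of \cite{NM} are
\begin{align*}
2H&=k(p_+^2+p_-^2)+\sqrt{k^2(p_+^2-p_-^2)^2+4(k-1)^2p_+^2p_-^2},
& Q_\pm&=H\pm(2k-1)p_+p_-,\\
C&=\frac{k^2\left[(p_+^2+p_-^2)H-2p_+^2p_-^2\right]}{(k-1)H},
& W&=H^2+(2k-1)p_+^2p_-^2,
\end{align*}
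and the real numbers $s_\pm=[(H\mp p_+p_-)^2-HC]/Q_\pm^2$, written $S_\pm^{-2}$ there. Define
\begin{equation}
\rho_0(\lambda)=\frac{2kHp_+p_-\,(s_+x^2-s_-y^2)+CW}{\pi Q_+Q_-\,(s_+x^2+s_-y^2+C)^2}
\qquad\text{for}\quad \frac{x^2}{Q_+^2}+\frac{y^2}{Q_-^2}<\frac1H ,
\label{rho}
\end{equation}
and $\rho_0=0$ elsewhere. Put $\theta=(\theta_++\theta_-)/2$.

\begin{theorem}
Fix $k\geq2$ and $A_\pm\in\CC$ with $p_+\neq p_-$. As $N\to\infty$, the measure $\mu_N$ converges weakly in probability to the measure with density $\rho(\lambda)=\rho_0(\lambda\ee^{-\ii\theta})$.
\end{theorem}

Transposing $A$ exchanges the weights, so we assume $|a|>|b|$. The theorem rests on three statements. The first concerns the tree: with $\Phi(\lambda)=\int\log s\,d\nu(s)$,
\begin{equation}
\int\frac{\eta\,d\nu(s)}{\eta^2+s^2}\leq\frac2{\sqrt H}\quad(\eta>0),
\qquad \frac1{2\pi}\Delta\Phi=\rho\quad\text{as distributions}.
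\label{tree}
\end{equation}
The second counts small singular values: uniformly in $\eta>0$,
\begin{equation}
\EE\,\nu_N([0,\eta])=O(\eta+N^{-1/5}).
\label{count}
\end{equation}
Both are proved in Supplemental material 2. The third is the main step, and is proved in the next section: for each $\lambda\notin\Lambda$ there is a constant $\gamma_0$ with
\begin{equation}
\PP\left(\|G\|\leq N^{\gamma_0}\right)\to1 .
\label{least}
\end{equation}

\begin{proof}[Proof of the theorem]
We use Girko's Hermitization \cite{Girko,BC}. Fix $\lambda\notin\Lambda$, and let
\[
\Phi_N(\lambda)=\int\log|\lambda-z|\,d\mu_N(z)=\int\log s\,d\nu_N(s).
\]
For $\delta>0$,
\[
\Phi_N(\lambda)=\int\log\max(s,\delta)\,d\nu_N(s)-\int_0^\delta\nu_N([0,\eta])\,\frac{d\eta}\eta .
\]
The first term converges in probability to its analogue for $\nu$. On the event in (\ref{least}) the second integral starts at $N^{-\gamma_0}$, so by (\ref{count}) its expectation on that event is $O(\delta+N^{-1/5}\log N)$. Its analogue for $\nu$ is $O(\delta)$ by (\ref{tree}). Hence $\Phi_N(\lambda)\to\Phi(\lambda)$ in probability.

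The eigenvalues lie in a fixed disc. By Jensen's inequality, $\int_\Omega\Phi_N^2$ is therefore bounded by a constant for each compact $\Omega\subset\CC$. Uniform integrability gives $\EE\int_\Omega|\Phi_N-\Phi|\to0$. Since $\mu_N=\Delta\Phi_N/2\pi$, the theorem follows from (\ref{tree}).
\end{proof}

Three special cases connect the theorem with known laws.

\emph{1. Fully directed graphs.} For $A_+=1$ and $A_-=0$ the density is $k^2(k-1)/[\pi(k^2-|\lambda|^2)^2]$ on $|\lambda|^2<k$. Conditioning only on the absence of loops and parallel edges, we recover the limit theorem of \cite{HH}.

\emph{2. Equal moduli.} If $p_+=p_->0$, the ellipse degenerates and $\ee^{-\ii\theta}A$ is Hermitian. Its moments converge to those on the tree, where the phases can be removed (Supplemental material 2). Thus $\mu_N$ converges to the Kesten--McKay law of degree $2k$ \cite{KM}, dilated by $p_+\ee^{\ii\theta}$.

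\emph{3. Large degree.} Set $k(p_+^2+p_-^2)=1$, fix $\tau=2kp_+p_-<1$, and let $k\to\infty$ in (\ref{rho}). Then $H,C,W\to1$, $Q_\pm\to1\pm\tau$ and $s_\pm\to0$, which gives the elliptic law.

\paragraph{Switching two edges}
We now prove (\ref{least}). Dividing $\lambda,a,b$ by $L$, we may assume $L=1$.

Call a vertex set $J$ \emph{scattered} if it consists of the endpoints of at most six edges whose neighbourhoods of radius $200$ induce disjoint trees. The empty set is allowed. The endpoints of six independent uniform edges are scattered with probability $1-o(1)$. Given matrices $V,U$ with rows $V_i,U_i$, we label an edge $e=(i\to i')$ by
\[
\Psi(e)=(V_i,U_i,V_{i'},U_{i'})\quad\text{if }b\neq0,
\qquad
\Psi(e)=(U_i,V_{i'})\quad\text{if }b=0 .
\]
The following anticoncentration statement is proved in Supplemental material 1.

\begin{proposition}
Let $|a|>|b|$, $\lambda\notin\{0,k(a+b)\}$ and $L=1$. There are constants $\epsilon,\gamma>0$ and a set of \emph{typical} graphs, of probability $1-o(1)$, on which the following hold.

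(i) If $\|M^Tu\|_\infty\leq R$, and $|u_i|>R$ for fewer than $\epsilon N$ vertices, then $\|u\|_\infty\leq N^\gamma R$.

(ii) Let $V,U$ be $N\times m$ matrices, $1\leq m\leq12$, whose singular values are at least $1$. Suppose that the rows of $MV$ and $M^TU$ vanish outside a scattered set $J$. Let $P$ be a nonzero complex polynomial of degree at most $6$. Then only $o(N)$ edges have $\Psi(e)$ within distance $N^{-\gamma}$ of $\{P=0\}$. This is uniform in the graph and in $J,V,U,P$.
\end{proposition}

Write $\delta_i$ for the coordinate vectors. For $e=(i\to i')$ define the $N\times2$ matrices $X_e=(\delta_i,\delta_{i'})$ and $Y_e=(a\delta_{i'},b\delta_i)$. If $b=0$, drop their second columns. Index edges by their outgoing half-edges, choose $e,f$ uniformly and independently, and exchange their heads. This involution preserves the joint law of the graph, $e$ and $f$. It changes $M$ into
\[
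M'=M+XY^T,\qquad X=X_e-X_f,\quad Y=Y_e-Y_f .
\]
Both matrices are invertible because $\lambda\notin\Lambda$. Put
\[
K_{ef}=I+Y^TGX .
\]
The identity $G-G'=GXY^TG'$ gives $K_{ef}^{-1}=I-Y^TG'X$. In the switched graph $X'=X\Sigma$ and $Y'=-Y\Sigma$, where $\Sigma=\mathrm{diag}(1,-1)$, or $\Sigma=1$ if $b=0$. Thus $K'_{ef}=\Sigma K_{ef}^{-1}\Sigma$, and
\begin{equation}
\|K_{ef}\|\ \text{ and }\ \|K_{ef}^{-1}\|\ \text{ have the same law.}
\label{symmetry}
\end{equation}

\emph{Step 1: $\|K_{ef}^{-1}\|\leq N^{\gamma+1}$ with probability $1-o(1)$.} Split
\[
K_{ef}=\Gamma_e+Z_{ef},\qquad \Gamma_e=I+Y_e^TGX_e,\qquad Z_{ef}=Y_f^TGX_f-Y_e^TGX_f-Y_f^TGX_e .
\]
We know nothing about $\Gamma_e$, and we eliminate it by taking six independent copies $f_1,\dots,f_6$ of $f$.

There is a nonzero polynomial $P_0(Z_1,\dots,Z_6)$ of degree at most $6$ that vanishes whenever some $\Gamma$ makes all six $\Gamma+Z_l$ singular. For scalars take $Z_1-Z_2$. For $2\times2$ matrices take the determinant with rows $(1,Z_l,\det Z_l)\in\CC^6$. It is nonzero because these six functions of $Z$ are linearly independent. It vanishes as required because $\det(\Gamma+Z)$ is a nontrivial linear combination of them.

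Fix a typical graph and edges $f_1,\dots,f_6$ whose twelve endpoints form a scattered set $J$. Let $V$ and $U$ consist of the columns of $G$ and $G^T$ indexed by $J$. They satisfy the hypotheses of (ii). The tuple $(Z_{ef_l})_l$ equals $\mathcal F(\Psi(e))$ for an affine map $\mathcal F$ whose linear part depends only on $a,b$. This map is onto: the entries of the matrices $Y_e^TGX_{f_l}$ are nonzero multiples of distinct $V$-coordinates of $\Psi(e)$, while the $Y_{f_l}^TGX_e$ involve only $U$-coordinates.

Suppose that $\|K_{ef_l}^{-1}\|>N^{\gamma+1}$ for all $l$. Then each $K_{ef_l}$ is within $N^{-\gamma-1}$ of a singular matrix, so $\Psi(e)$ is within $O(N^{-\gamma-1})$ of a zero of $P_0\circ\mathcal F$. By (ii) this has probability $o(1)$. Given the graph and $e$, the six events are independent and equally likely. Jensen's inequality now gives $\PP(\|K_{ef}^{-1}\|>N^{\gamma+1})^6=o(1)$.

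\emph{Step 2: most differences of columns of $G$ are polynomially bounded.} By (\ref{symmetry}) and Step 1, also $\|K_{ef}\|\leq N^{\gamma+1}$ with probability $1-o(1)$. Write $f_l=(j_l\to j_l')$, and put $v=G(\delta_{j_1}-\delta_{j_2})$ and $u=G^T(\delta_{j_1'}-\delta_{j_2'})$. For $e=(i\to i')$,
\[
[K_{ef_2}-K_{ef_1}]_{11}=a\,(v_{i'}+u_i-c),
\]
where $c$ does not depend on $e$. So with probability $1-o(1)$ over the graph and $f_1,f_2$, at least half of the edges satisfy $|v_{i'}+u_i-c|\leq2N^{\gamma+1}/|a|$. Take $V=v/\|v\|$ and $U=u/\|u\|$. The labels of these edges lie within $2N^{\gamma+1}/(|a|\|v\|)$ of one affine hyperplane. Hence (ii) forces $\|v\|=O(N^{2\gamma+1})$.

\emph{Step 3: $G$ is polynomially bounded.} The vertices $j_1,j_2$ are independent, uniform and independent of the graph. Hence, with probability $1-o(1)$, there is a vertex $j_1$ such that $\|G(\delta_j-\delta_{j_1})\|=O(N^{2\gamma+1})$ for all but $o(N)$ vertices $j$. Let $u$ now be any row of $G$. Then $\|M^Tu\|_\infty=1$, and $u_j=u_{j_1}+O(N^{2\gamma+1})$ at these vertices. Some vertex $j$ is among them together with all its neighbours, and there
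\[
(M^Tu)_j=\left(\lambda-k(a+b)\right)u_{j_1}+O(N^{2\gamma+1}).
\]
So $u_{j_1}=O(N^{2\gamma+1})$, and (i) gives $\|u\|_\infty=O(N^{3\gamma+1})$. This holds for all rows at once, which proves (\ref{least}) with $\gamma_0=3\gamma+3$.\qed

\paragraph{Conclusions}
For fixed $k\geq2$ and fixed weights of different moduli, the Neri--Metz density is the limiting eigenvalue distribution of the partially oriented random regular graph. The symmetry (\ref{symmetry}) removes the arithmetic from the known proof of the fully directed case, and it applies equally to the rank-two switchings of the general case. The theorem concerns the limiting measure and does not exclude $o(N)$ outliers. The application to diffusion in \cite{NM} makes an additional assumption on the spectral edge, which we have not addressed.

\clearpage
\begin{center}
{\Large\sf Supplemental material 1}\\[2mm]
{\Large\sf Anticoncentration of left and right solutions}
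\end{center}

\section{Introduction}

Here we prove the Proposition. Throughout, $|a|>|b|$, $\lambda\notin\{0,k(a+b)\}$ and $L=1$. Sparsity of the graph lets us normalize solutions so that their values around a random vertex have a nondegenerate limit law. An entropy inequality then shows that this law gives no mass to hypersurfaces. We write $\Ent$ for Shannon entropy. A measure \emph{charges} a set if it gives it positive mass, and a \emph{hypersurface} is the zero set of a nonzero complex polynomial.

\section{Typical graphs}

We call a graph typical if it has the following two properties, where $\epsilon\in(0,1/2)$ is a small constant.

\begin{itemize}
\item[(G1)] Every set of $s\leq(k+1)\epsilon N$ vertices spans at most $s+s/(8k+8)$ edges.
\item[(G2)] Every colouring of the edges with at most $\log N$ colours satisfies $\Ent(\mathrm{star})\geq k\Ent(\mathrm{edge})-N^{-1/2}$.
\end{itemize}
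Here ``edge'' is the colour of a uniform edge. ``Star'' lists the colours of the $k$ outgoing and then the $k$ incoming edges at a uniform vertex, each group in uniformly random order. Property (G2) is the star--edge inequality of \cite{BS}, which is related to Bowen's invariant \cite{Bowen}.

Both properties hold with probability $1-o(1)$. Any $r$ given outgoing half-edges all end in a given set of $s$ vertices with probability at most $(s/N)^r$. So (G1) fails with probability at most
\[
\sum_{1\leq s\leq(k+1)\epsilon N}\binom Ns2^{ks}\left(\frac sN\right)^{s+s/(8k+8)}
\leq\sum_{1\leq s\leq(k+1)\epsilon N}\left[2^k\ee\left(\frac sN\right)^{1/(8k+8)}\right]^s .
\]
Choose $\epsilon$ so that the bracket is at most $1/2$. The sum then tends to zero by dominated convergence.

For (G2), colour the half-edges before matching them. Reading them in a fixed order gives a word of length $2k$ at each vertex. The empirical law $\pi$ of these words takes $\ee^{o(\sqrt N)}$ values, and each value arises from at most $\ee^{N\Ent(\pi)}$ colourings. Let $n_c$ be the number of outgoing half-edges of colour $c$, and put $\bar\pi=(n_c/kN)_c$. The matching respects the colours with probability at most
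\[
\frac{\prod_cn_c!}{(kN)!}\leq\ee^{-kN\Ent(\bar\pi)+o(\sqrt N)} .
\]
A union bound excludes all edge colourings with $\Ent(\pi)<k\Ent(\bar\pi)-N^{-1/2}$. Finally, random reordering of the words can only increase their entropy, by concavity.

\section{Tails of a solution}

Let $v_1^*\geq\dots\geq v_N^*$ be the moduli of the entries of $v\in\CC^N$, and put $q(v)=v^*_{\lceil\epsilon N\rceil}$. The next lemma is a variant of \cite[Lemma 4.1]{HH}.

\begin{lemma}\label{tails}
There is a constant $\beta>0$ with the following property. Let the graph be typical and $J$ scattered. If $q(v)\leq R$ and $|(Mv)_i|\leq R$ for all $i\notin J$, then $v_t^*\leq(N/t)^\beta R$ for all $t$. The same holds for $M^T$.
\end{lemma}

\begin{proof}
Reversing all edges exchanges $M$ and $M^T$, so we treat $M$. Let $S$ be a set of $t$ vertices, $1\leq t<\epsilon N$. Call a row of $M$ \emph{pivotal} if it has exactly one nonzero entry in the columns $S$, and this entry is $\lambda$ or $-a$. We claim that at least $t/96$ pivotal rows lie outside $J$.

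Let $T$ be the set of vertices outside $S$ joined to $S$ by at least two edges. Let $e_1$ count the edges inside $S$, and $e_2$ those between $S$ and $T$. Then $|T|\leq e_2/2\leq kt$. Property (G1) for $S\cup T$ gives $e_1+e_2\leq t+e_2/2+t/8$, that is, $2e_1+e_2\leq9t/4$. The edges entering $S$ from outside $S\cup T$ have distinct tails, and these are pivotal. Their number is
\[
n_1\geq kt-e_1-e_2\geq e_1-t/4 .
\]
The vertices of $S$ lying on no edge inside $S$ are pivotal too, and their number is $n_2\geq t-2e_1$. Thus $2n_1+n_2\geq t/2$, and there are at least $t/4$ pivotal rows. As $|J|\leq12$, this proves the claim if $t\geq96$, or if no pivotal row lies in $J$.

In the remaining case $t<96$, and $S$ has a vertex within distance $1$ of one of the edges defining $J$. In the tree around that edge, call the distance from the edge the depth. Since $t<96$, there is $d<195$ such that $S$ has a vertex at depth $d$ but none at depths $d+1$ and $d+2$. Since $k\geq2$, this vertex has an in-neighbour at depth $d+1$. That neighbour is pivotal and lies outside $J$. The claim follows.

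Now let $S$ carry the $t$ largest entries of $v$, and put $c=\min(|\lambda|,|a|)$. Since $L=1$, every pivotal row $i\notin J$ gives
\[
c\,v_t^*\leq R+\max\{|v_j|:\ j\notin S,\ M_{ij}\neq0\},
\]
where an empty maximum is zero. Each column $j$ serves at most $2k+1$ rows. Hence $c\,v_t^*\leq R+v^*_{t'}$ with $t'=t+\lceil t/(96(2k+1))\rceil$, and so
\[
\max(v_t^*,R)\leq(2/c)\max(v_{t'}^*,R).
\]
After $O(\log(N/t))$ iterations the index is at least $\epsilon N$, where $v^*\leq R$.
\end{proof}

Taking $t=1$ and $J=\emptyset$ proves part (i) of the Proposition for any $\gamma\geq\beta$.

\section{Limiting stars: absolute continuity}

The limit objects describe a vertex $0$, its out-neighbours $1,\dots,k$ and its in-neighbours $k+1,\dots,2k$. We call random vectors $\xi_l=(V_l,U_l)\in\CC^m\times\CC^{m'}$, $0\leq l\leq2k$, a \emph{star} if they satisfy three conditions. We allow $m$ or $m'$ to be zero.

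\begin{itemize}
\item[(S1)] The pairs $\omega_l=(\xi_0,\xi_l)$, $1\leq l\leq k$, and $\omega_l=(\xi_l,\xi_0)$, $k<l\leq2k$, all have the same law. Moreover $\EE\log(1+\|\xi_0\|)<\infty$.
\item[(S2)] Almost surely,
\[
\lambda V_0=a\sum_{l=1}^kV_l+b\sum_{l=k+1}^{2k}V_l,\qquad
\lambda U_0=b\sum_{l=1}^kU_l+a\sum_{l=k+1}^{2k}U_l .
\]
\item[(S3)] Every Borel map $\chi$ with countably many values satisfies $\Ent(\chi(\omega_1),\dots,\chi(\omega_{2k}))\geq k\Ent(\chi(\omega_1))$.
\end{itemize}
By (S1), all $\xi_l$ have the same law. The definition is symmetric under exchanging $V$ with $U$ and, at the same time, the two groups of neighbours. To match the labels $\Psi$, define tail and head variables by
\[
\xt=\xh=\xi\quad\text{if }b\neq0,\qquad \xt=U,\quad\xh=V\quad\text{if }b=0 .
\]

\begin{lemma}\label{ac}
In a star, each of the tuples $(\xt_0,\xh_1)$ and $\Xi=(\xh_1,\dots,\xh_k,\xt_{k+1},\dots,\xt_{2k})$ has a law absolutely continuous with respect to the product of the laws of its listed components. If $\xi_0$ is discrete, the components of $\Xi$ are independent.
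\end{lemma}

\begin{proof}
Let $\Ent_n$ denote entropy after rounding all real coordinates down to $2^{-n}\mathbb Z$. These entropies are finite, by the logarithmic moment in (S1).

If $\zeta'$ is a fixed linear function of $\zeta$, then $\Ent_n(\zeta'\mid\zeta)=O(1)$, because each cell for $\zeta$ allows boundedly many cells for $\zeta'$. If $\zeta$ is discrete, this conditional entropy tends to zero. Indeed, the law of $\zeta$ given the cell of a fixed atom tends in total variation to the point mass at that atom, and dominated convergence applies. Write $r_n$ for any bounded sum of such conditional entropies.

Put $E=\Ent_n(\xt_0,\xh_1)$, $I=\Ent_n(\xt_0)+\Ent_n(\xh_0)-E\geq0$ and $\mathcal S=\Ent_n(\xt_0,\xh_0,\Xi)$. By (S3), $\mathcal S\geq kE$. Reveal the variables in the order
\[
\xt_0,\quad \xh_1,\dots,\xh_k,\quad \xh_0,\quad \xt_{k+1},\dots,\xt_{2k}.
\]
By (S2), both $\xh_0$ and $\xt_{2k}$ are linear functions of their predecessors, whether or not $b=0$. The chain rule and (S1) give
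\begin{align*}
kE\leq\mathcal S&\leq\Ent_n(\xt_0)+k\left[\Ent_n(\xh_0)-I\right]+(k-1)\left[\Ent_n(\xt_0)-I\right]+r_n\\
&=kE-(k-1)I+r_n .
\end{align*}
Hence $I\leq r_n$. Since $\lambda\neq0$, both $\xt_0$ and $\xh_0$ are linear functions of $\Xi$. Therefore $\Ent_n(\Xi)\geq kE-r_n$, and
\[
k\Ent_n(\xt_0)+k\Ent_n(\xh_0)-\Ent_n(\Xi)\leq kI+r_n .
\]
The left side and $I$ are the relative entropies of the two rounded laws with respect to the corresponding products. As $n\to\infty$ they converge to the relative entropies of the unrounded laws \cite{Gray}. These are therefore finite, and they vanish in the discrete case.
\end{proof}

\section{Limiting stars: no mass on hypersurfaces}

\begin{lemma}\label{generic}
Suppose that in a star no nonzero linear form in $V_0$ alone, or in $U_0$ alone, vanishes almost surely. Then the law of $(\xt_0,\xh_1)$ charges no hypersurface.
\end{lemma}

\begin{proof}
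By Lemma~\ref{ac} and Fubini's theorem, it suffices to treat $\xt_0$ and $\xh_0$ separately. By symmetry we consider only $\zeta_l=\xh_l$, with common law $\mu$. Condition (S2) and Lemma~\ref{ac} give
\begin{equation}
\zeta_0=\sum_{l=1}^dB_l\zeta_l,\qquad \mathrm{Law}(\zeta_1,\dots,\zeta_d)\ll\mu^{\otimes d},
\label{sum}
\end{equation}
with $d\geq2$ and invertible matrices $B_l$. If $b\neq0$, then $d=2k$ and $B_1(V,U)=(aV,bU)/\lambda$. If $b=0$, then $d=k$ and $B_1=a/\lambda$. Suppose that $\mu$ charges a hypersurface.

\emph{From a hypersurface to an affine subspace.} We use decoupling, as in \cite{CTV}. Let $P$ be a nonzero polynomial of least degree whose zero set is charged. By (\ref{sum}) and Fubini's theorem, there is a vector $c$ such that $P(B_1z+B_2s+c)=0$ for a set of pairs $(z,s)$ of positive $\mu^{\otimes2}$ measure. By the Cauchy--Schwarz inequality,
\[
P(B_1z+B_2s+c)-P(B_1z+B_2s'+c)=0
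\]
for a set of triples $(z,s,s')$ of positive $\mu^{\otimes3}$ measure. As a polynomial in $z$, the left side has smaller degree than $P$. So for some $s'$ and a charged set of $s$ it vanishes identically, and $B_2(s-s')$ is a period of $P$. The periods of a nonconstant polynomial lie in the proper linear subspace $\{w:\partial_wP\equiv0\}$. Thus $\mu$ charges a proper affine subspace.

\emph{From an affine subspace to an atom.} For every affine subspace $Z$,
\begin{equation}
\text{almost surely on }\{\zeta_0\in Z\},\ \ \zeta_1\text{ lies in a charged translate of }B_1^{-1}Z .
\label{translate}
\end{equation}
Indeed, $\zeta_1$ then lies in $B_1^{-1}(Z-\sum_{l\geq2}B_l\zeta_l)$. The event that this set contains $\zeta_1$ but is not charged is null under $\mu^{\otimes d}$, and hence null by (\ref{sum}).

Let $r$ be the least dimension of a charged affine subspace. Distinct affine subspaces of dimension $r$ meet in null sets, so only countably many are charged. For a linear subspace $E$ of dimension $r$, let $\sigma(E)$ be the total mass of its charged translates. Then $\sum_E\sigma(E)\leq1$, and (\ref{translate}) gives $\sigma(B_1^{-1}E)\geq\sigma(E)$. Choose $E$ with $\sigma(E)>0$. Its orbit must be finite, so $B_1^nE=E$ for some $n\geq1$.

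If $b\neq0$, then $a^n\neq b^n$ shows that $E$ is the direct sum of a subspace of the $V$-coordinates and a subspace of the $U$-coordinates. If $b=0$, there are only $V$-coordinates. In both cases some nonzero linear form in $V$ alone, or in $U$ alone, vanishes on $E$. The law of this form has an atom.

\emph{There are no atoms.} This step parallels \cite[Lemma 4.3]{HH}. By symmetry, suppose that the form depends on $V$. Its values on $V_0,\dots,V_{2k}$ make up a star with $m=1$ and $m'=0$. Let $\zeta_l$ and $\mu$ now refer to this scalar star, for which (\ref{sum}) and (\ref{translate}) hold as well.

By (\ref{translate}), if $\zeta_0$ is an atom of $\mu$, then almost surely so is $\zeta_1$. The two events have the same probability $p>0$, so they coincide almost surely. By (S1), either all the $\zeta_l$ are atoms or none is. Let $\chi$ indicate whether the first member of a pair is an atom. Then (S3) reads $\Ent(\chi(\omega_1))\geq k\Ent(\chi(\omega_1))$, which forces $p=1$.

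Thus $\mu$ is discrete, and $\zeta_1,\dots,\zeta_d$ are independent by Lemma~\ref{ac}. The mass function of $\zeta_0$ is then an average of translates of that of $B_1\zeta_1$. All these functions, and their average, have the same $\ell^2$ norm. By strict convexity the translates coincide. No probability on $\CC$ is invariant under a nonzero translation, so $\sum_{l\geq2}B_l\zeta_l$ is constant. By independence, $\mu$ is a point mass. Since $\lambda\neq k(a+b)$, condition (S2) places it at zero. This contradicts the hypothesis.
\end{proof}

\section{Passing to the limit}

We prove part (ii) of the Proposition with $\gamma=\beta+1$. Suppose that it fails. Then along a sequence $N\to\infty$, with $m$ fixed, there are typical graphs and data $J,V,U,P$ for which a fraction at least $\delta>0$ of the labels lie within $N^{-\gamma}$ of $\{P=0\}$.

\emph{Normalization.} In the column space of $V$, the set $\{v:q(v)\leq1\}$ is a neighbourhood of zero, and it is compact by Lemma~\ref{tails}. As in the construction of an Auerbach basis, choose $v^1,\dots,v^m$ in this set to maximize the modulus of their determinant. Let $v=\sum_lc_lv^l\neq0$. Replacing $v^l$ by $v/q(v)$ cannot increase that modulus, so
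\begin{equation}
q\Big(\sum_lc_lv^l\Big)\geq\max_l|c_l| .
\label{auerbach}
\end{equation}
Lemma~\ref{tails} also gives
\begin{equation}
\|v^l\|\leq N^{\beta+1/2},\qquad \#\{i:|v^l_i|>R\}\leq NR^{-1/\beta}\quad(R\geq1).
\label{tight}
\end{equation}
Replace the columns of $V$ by this basis, and do the same for $U$. The original singular values were at least $1$, so the labels change by an invertible linear map of norm $O(N^{\beta+1/2})$. A fraction at least $\delta$ of the new labels therefore lie within $O(N^{-1/2})$ of the zeros of a nonzero polynomial $P_N$ of degree at most $6$. Scale $P_N$ so that its coefficient vector has norm one.

\emph{The limit is a star.} List $(V_i,U_i)$ at a uniform vertex, at its out-neighbours and at its in-neighbours, each group in random order. By (\ref{tight}) these laws are tight. Along a subsequence they converge to the law of some $(\xi_0,\dots,\xi_{2k})$, and $P_N\to P_\infty\neq0$.

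Condition (S1) follows from regularity of the graph and from (\ref{tight}). Condition (S2) is closed, and it holds before the limit whenever the vertex is outside $J$. Property (G2) gives (S3) for every finitely valued $\chi$ that is almost surely continuous at $\omega_1$. Any finitely valued Borel map agrees with such a map, with the same set of values, outside an event of arbitrarily small probability. So (S3) holds for it too. For countably many values, merge all but finitely many of them. This can only decrease the left side of (S3), while the right side converges as more values are kept.

\emph{Contradiction.} By (\ref{auerbach}), a linear form in $V_0$ with coefficients $c_l$ has modulus at least $\max_l|c_l|$ with probability at least $\epsilon$. The same holds for $U_0$. So Lemma~\ref{generic} applies, and $P_\infty(\xt_0,\xh_1)\neq0$ almost surely. On the other hand, in any fixed ball, $P_\infty=o(1)$ at points within $o(1)$ of a zero of $P_N$. Tightness and weak convergence give $\PP(P_\infty(\xt_0,\xh_1)=0)\geq\delta$. This contradiction proves the Proposition.\qed

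\clearpage
\begin{center}
{\Large\sf Supplemental material 2}\\[2mm]
{\Large\sf The resolvent on the tree and the small singular values}
\end{center}

\section{Introduction}

Here we prove (\ref{tree}) and (\ref{count}). The resolvent equations are those of \cite{RC,NM}. We keep the regularizer $\eta$ positive until the end. Positivity then selects the solution and its support, so no stability analysis is needed.

The tree has a height function $\ell$ that increases by one along each edge. Conjugation by $\mathrm{diag}(\ee^{\ii\ell(j)(\theta_+-\theta_-)/2})$ turns $A$ into $\ee^{\ii\theta}(p_+D+p_-D^T)$ and preserves spectral measures at vertices. This accounts for the rotation by $\theta$. In proving (\ref{tree}) we may therefore take $a>b\geq0$ real. Put $\kappa=(2k-1)ab$. The formula for $H$ gives
\[
H\geq ka^2\geq2a^2,\qquad H\geq\tfrac k2(a^2+b^2)+(k-1)ab>\kappa .
\]

\section{Resolvent equations at positive $\eta$}

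On the tree, or on any subtree,
\begin{equation}
\begin{pmatrix}\eta&M\\-M^\dagger&\eta\end{pmatrix}^{-1}
=\begin{pmatrix}\eta(\eta^2+MM^\dagger)^{-1}&-M(\eta^2+M^\dagger M)^{-1}\\
M^\dagger(\eta^2+MM^\dagger)^{-1}&\eta(\eta^2+M^\dagger M)^{-1}\end{pmatrix}.
\label{block}
\end{equation}
Let $g$ be the $2\times2$ block of this operator at a vertex $o$ of the full tree. Let $g_+$ and $g_-$ be the blocks at an out-neighbour and an in-neighbour of $o$ after $o$ is removed. The two branches differ by reversal of all edges, which transposes $M$. So (\ref{block}) shows that
\[
g_+=\begin{pmatrix}u&-\bar w\\w&v\end{pmatrix},\qquad
g_-=\begin{pmatrix}v&-\bar w\\w&u\end{pmatrix},\qquad u,v>0,\quad w\in\CC .
\]
With $B=\left(\begin{smallmatrix}0&-a\\b&0\end{smallmatrix}\right)$, the Schur complement formula gives
\[
g^{-1}=\begin{pmatrix}\eta&\lambda\\-\bar\lambda&\eta\end{pmatrix}+kBg_+B^T+kB^Tg_-B,
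\qquad g_+^{-1}=g^{-1}-B^Tg_-B .
\]
Put $h=1/(uv+|w|^2)$. The second equation becomes
\begin{equation}
(h-T)\begin{pmatrix}v\\u\end{pmatrix}=\begin{pmatrix}\eta\\\eta\end{pmatrix},\qquad
\lambda=h\bar w+\kappa w,\qquad\text{where}\quad
T=\begin{pmatrix}ka^2&(k-1)b^2\\(k-1)a^2&kb^2\end{pmatrix}.
\label{cavity}
\end{equation}
The first becomes
\begin{equation}
g=\frac1F\begin{pmatrix}\alpha&-\zeta\\\bar\zeta&\alpha\end{pmatrix},\qquad F=\alpha^2+|\zeta|^2,
\label{root}
\end{equation}
where
\[
\alpha=\eta+k(a^2v+b^2u)=hv+b^2u=hu+a^2v,\qquad \zeta=\lambda-2kabw=h\bar w-abw .
\]

The largest eigenvalue of $T$ is $H$. Multiply (\ref{cavity}) by a nonnegative left eigenvector $(t,1-t)$ for $H$. This gives
\begin{equation}
(h-H)\left(tv+(1-t)u\right)=\eta ,
\label{perron}
\end{equation}
so $h>H$. In particular $ab\leq h/2$, and
\[
F\geq h^2uv+(h-ab)^2|w|^2\geq h/4\geq H/4 .
\]
All entries of $g$ are therefore at most $2/\sqrt H$ in modulus. Since $g_{22}=\int\eta(\eta^2+s^2)^{-1}d\nu$, this proves the first half of (\ref{tree}).

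\section{Removing the regularizer: the support}

All unknowns are continuous functions of $h$ and $\lambda$. From (\ref{cavity}), the two expressions for $\alpha$ and the definition of $h$,
\begin{equation}
w=\frac x{h+\kappa}-\frac{\ii y}{h-\kappa},\qquad
\frac vu=\frac{h-b^2}{h-a^2}\in[1,2],\qquad
uv=\frac{1-\phi(h)}h,
\label{explicit}
\end{equation}
where
\[
\phi(h)=\frac{hx^2}{(h+\kappa)^2}+\frac{hy^2}{(h-\kappa)^2}.
\]
For $\lambda\neq0$, the function $\phi$ decreases strictly to zero on $[H,\infty)$. By (\ref{perron}) we have $(h-H)u\leq\eta$, and hence
\[
0<(h-H)^2\,\frac{1-\phi(h)}h\leq2\eta^2 .
\]
So $h$ stays bounded as $\eta\to0$. Every limit point has $h\geq H$ and $\phi(h)\leq1$, with at least one equality. This determines the limit: it is $H$ if $\phi(H)\leq1$, and otherwise the unique root of $\phi(h)=1$ in $(H,\infty)$. The condition $\phi(H)<1$ is exactly the ellipse in (\ref{rho}). By (\ref{root}) and (\ref{explicit}), $g_{21}$ converges boundedly to a function $m(\lambda)$. This function is continuous on $\CC$, and smooth up to the ellipse from either side.

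Put $\Phi_\eta=\frac12\int\log(\eta^2+s^2)\,d\nu$. Since $\partial_\eta\Phi_\eta=g_{22}$ is bounded, $\Phi_\eta\to\Phi$ uniformly. The tree is the Cayley graph of a free group, so the diagonal entry at $o$ is a trace on its translation-invariant operators. Differentiating under this trace gives $(\partial_x-\ii\partial_y)\Phi_\eta=g_{21}$. Consequently
\begin{equation}
\Delta\Phi=\partial_x\,\mathrm{Re}\,m-\partial_y\,\mathrm{Im}\,m .
\label{laplace}
\end{equation}
The boundary of the ellipse carries no mass, because $m$ is continuous across it.

\section{The density outside and inside the ellipse}

Outside the ellipse $u=v=0$ in the limit. Then $h\bar w=1/w$, so $\lambda=1/w+\kappa w$ with $\kappa|w|^2<1$. Hence $w$ and $m=1/(\lambda-2kabw)$ are holomorphic in $\lambda$, and (\ref{laplace}) vanishes.

Inside the ellipse $h=H$ and $u,v>0$. Equation (\ref{cavity}) at $\eta=0$ gives $(k-1)a^2v/u=H-kb^2$ and $(k-1)b^2u/v=H-ka^2$. Therefore
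\[
\alpha^2=k^2\left(a^4\frac vu+2a^2b^2+b^4\frac uv\right)uv=HC\,uv=C\left(1-\phi(H)\right).
\]
With $c_\pm=(H\mp ab)/Q_\pm$ we have $\bar\zeta=c_+x-\ii c_-y$. Thus
\[
F=C+s_+x^2+s_-y^2,\qquad m=\frac{c_+x-\ii c_-y}F ,
\]
and (\ref{laplace}) yields
\[
\frac{\Delta\Phi}{2\pi}=\frac{(c_++c_-)\,C+(c_--c_+)(s_+x^2-s_-y^2)}{2\pi F^2}.
\]
Finally, $c_++c_-=2W/(Q_+Q_-)$ and $c_--c_+=4kabH/(Q_+Q_-)$. This is the density (\ref{rho}), and the proof of (\ref{tree}) is complete.\qed

\section{Counting small singular values}

We return to complex weights and prove (\ref{count}) by the polynomial method of \cite{CGTV}. We use Markov's inequality \cite{Cheney}: on an interval of length $l$, a real polynomial $R$ of degree at most $d$ satisfies $\|R'\|_\infty\leq(2d^2/l)\|R\|_\infty$.

For odd $n$ define $f$ by
\[
f(L\sin\varphi)=\left(\frac{\sin n\varphi}{n\sin\varphi}\right)^2 .
\]
This is an even polynomial of degree less than $2n$. On $[0,L]$ it satisfies $0\leq f(s)\leq\min(1,L^2/(ns)^2)$, and on $[0,L/n]$ it is at least $4/\pi^2$. The first half of (\ref{tree}), at $\eta=L/n$, gives $\int f\,d\nu=O(1/n)$.

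The integral $\int f\,d\nu_N$ is a linear combination of normalized traces of words of length at most $2n$ in $D$ and $D^T$. Expand each trace over closed walks, recording the half-edges used, and group walks that differ by a renaming of vertices. A class that is consistent with a matching and has $r$ vertices and $l$ distinct edges satisfies $r-1\leq l\leq2n$. Its expected contribution is a constant times
\[
\frac{(N-1)(N-2)\cdots(N-r+1)}{kN(kN-1)\cdots(kN-l+1)} .
\]
Hence there is a real polynomial $R$ of degree at most $2n$, independent of $N$, such that
\[
\EE\int f\,d\nu_N=R(1/N)\prod_{j<2n}\left(1-\frac j{kN}\right)^{-1}\qquad\text{for all }N\geq2n .
\]
In particular $|R(1/N)|\leq1$ for these $N$, and $R(0)=\int f\,d\nu$.

On $[0,1/(8n^2)]$, Markov's inequality gives $\|R'\|_\infty\leq64n^4\|R\|_\infty$. Every point of this interval is within $1/(128n^4)$ of some $1/N$ in it. So $\|R\|_\infty\leq1+\|R\|_\infty/2$, and $\|R'\|_\infty\leq128n^4$. For $N\geq8n^2$ the product above is at most $2$, and we obtain
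\[
\frac4{\pi^2}\,\EE\,\nu_N([0,L/n])\leq2R(0)+\frac{256\,n^4}N=O\left(\frac1n+\frac{n^4}N\right).
\]
For $\eta\leq L$ and large $N$, take $n$ to be the largest odd integer not exceeding $\min(L/\eta,N^{1/5})$. This gives (\ref{count}), which is trivial for $\eta>L$ or bounded $N$.\qed

\end{document}
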